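# A Sharp Threshold for Learning Graphs of Unbounded Degree from Infection Statuses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $N$-node graph from independent cascades, each started at one uniformly random node, when only the set of infected nodes is recorded. Hoffmann and Caramanis showed that $O(N\log N)$ cascades suffice for trees and for bounded-degree graphs. We determine how far this extends to a family containing both: the graphs with no subdivision of $K_{2,d+1}$, for fixed $d\ge3$. Let the transmission probabilities lie in a fixed interval $[p_{\min},p_{\max}]\subset(0,1)$. We find an explicit critical value $p_d$, with $p_3=5/32$ and $p_d\sim1/(4d)$. If $p_{\max}\le p_d$, the worst-case sample complexity is $\Theta(N\log N)$, and it is attained in polynomial time. If $p_{\max}>p_d$, it is $\exp(\Theta(N^\alpha))$, where $\alpha=\log(d-1)/\log(2d-2)$. The transition takes place in a window of width $\Theta(1/\log^2N)$. The hard instances are planar and have treewidth two. They are built from hierarchical graphs known in statistical physics, and the core of our proof is that these graphs are extremal in the whole family.

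## 1 Introduction

The records of an outbreak often say who was infected, but give no reliable account of when. It is natural to ask which contact networks can be reconstructed from such records, and how many outbreaks this takes.

Much is known when the infection times are exact. Netrapalli and Sanghavi [13] and Abrahao et al. [2] gave reconstruction algorithms with sample guarantees, and Park and Honorio [14] proved further lower bounds. Without times, Amin, Heidari and Kearns [3] learn trees from final infected sets, provided the seeds are known.

The closest work is that of Hoffmann and Caramanis [10]. In their *extreme-noise setting*, neither the times nor the source are observed. They learn the structure of any tree from $O\big(\frac{N\log N}{p_{\min}(1-p_{\max})}\big)$ cascades. A second algorithm learns any graph of maximum degree $d$ from $O\big(\frac{dN\log N}{p_{\min}(1-p_{\max})^{2d}}\big)$ cascades. Neither class contains the other. The authors also point to what defeats the tree algorithm in general: many routes between two nodes can imitate an edge.

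This suggests a common generalization. Call a path with at least two edges a **detour** between its ends. Let $\mathcal K_d$ be the class of graphs in which no two nodes are joined by $d+1$ internally disjoint detours. These are the graphs with no subdivision of $K_{2,d+1}$, and they include all trees and all graphs of maximum degree $d$. One might expect $O(N\log N)$ cascades to suffice throughout $\mathcal K_d$. For $d\geq 3$, we show that this is true exactly up to a critical transmission probability. Beyond it, no polynomial number of cascades suffices.

| Notation | Meaning |
|---|---|
| $N$, $M$ | Numbers of nodes and of cascades |
| $d\ge3$, $b=d-1$ | Bound on disjoint detours; branching number |
| $q$ | $1-p_{\max}$ |
| $\psi(z)$ | $(1-z)^{b-1}(1+z)^b$ |
| $x$ | $1/(2d-3)$, the maximizer of $\psi$ on $[0,1]$ |
| $q_d$, $p_d$ | $q_d=1/\psi(x)$ and $p_d=1-q_d$ |
| $\alpha$ | $\log b/\log(2b)$ |

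### 1.1 Model

We use the model of [10].

**Propagation model.** Each edge $(i,j)$ of a directed graph has a weight $p_{ij}\in[p_{\min},p_{\max}]\subset(0,1)$. Opposite edges may both be present, with unrelated weights. A cascade begins at one uniformly random node. A newly infected node $i$ has one chance to infect each out-neighbor $j$, and succeeds independently with probability $p_{ij}$.

Equivalently, each directed edge is independently *live* with probability $p_{ij}$, and the infected nodes are those reachable from the source along live edges [11]. We write "$u\to v$ in $H$" if the subgraph $H$ contains a live directed path from $u$ to $v$.

**Observation model.** We see the infected sets of $M$ independent cascades, and nothing else.

**Learning task.** The goal is the *structure*: the simple undirected graph obtained by forgetting directions and weights. Words such as path, neighbor and connected refer to the structure, as does membership in $\mathcal K_d$. Let $M^*$ be the least $M$ for which some algorithm recovers the structure with probability at least $2/3$ on every $N$-node weighted graph in $\mathcal K_d$. The algorithm may know $d$, $p_{\min}$ and $p_{\max}$.

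### 1.2 Where is the difficulty?

**Small cascades.** The bounded-degree analysis in [10] waits for a cascade that infects the two ends of an edge and nothing else. In $\mathcal K_d$, degrees can be linear in $N$, so such a cascade can be exponentially rare. Instead, we ask only that a cascade avoid $d$ prescribed nodes. Searching over small separating sets is a classical idea in learning graphical models [16].

**Connection probabilities.** This reduces the problem to keeping $\mathbb P(u\to v)$ away from $1$. With unbounded degrees, comparison with a subcritical branching process is unavailable. Nor does a bound on internally disjoint paths give a constant bound on edge-disjoint paths. The two notions have been compared under global connectivity assumptions [1], which we do not have.

Our hard instances come from the *decorated $(2,2)$-flower* and its analogues with larger branching. Percolation on this graph, including its recursion and the critical value $5/32$, was analyzed by Rozenfeld and ben-Avraham [15], Berker, Hinczewski and Netz [4], and Hasegawa, Sato and Nemoto [8]. We claim neither the graph nor that value. Likewise, hiding edges behind two strongly correlated nodes is a known device for Ising models [17]. The main work here is the converse: at or below $p_d$, connection probabilities stay away from $1$ in *every* graph of $\mathcal K_d$, whatever its directions and weights. A general graph does not split into independent smaller copies, so the flower's recursion does not apply to it directly.

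### 1.3 Contributions

Fix $d\ge3$. The critical value is
$$p_d=1-\frac{(2d-3)^{2d-3}}{(2d-4)^{d-2}(2d-2)^{d-1}},\qquad\text{so that}\quad p_3=\frac5{32},\quad p_4=\frac{331}{3456}.$$

- If $p_{\max}\le p_d$, then $M^*=\Theta(N\log N/p_{\min})$, and a polynomial-time algorithm attains this (Theorems 1 and 3). The critical point itself is included.
- For fixed $p_{\min}$ and fixed $p_{\max}>p_d$, we have $M^*=\exp(\Theta(N^\alpha))$ (Theorems 2 and 4). For $d=3$, the complexity thus jumps from $N\log N$ to $e^{\Theta(\sqrt N)}$. The lower bound uses planar graphs of treewidth two with all weights equal.
- The jump occurs when $p_{\max}-p_d$ is of order $1/\log^2N$ (Theorem 5).
- Excluding some $K_{2,t}$ is necessary. A class closed under topological minors either lies in some $\mathcal K_d$, or requires $e^{\Omega(N)}$ cascades for every fixed $p_{\max}$ (Corollary 1).

## 2 Learning graphs with few detours

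We first give the algorithm, and express its sample complexity through
$$\rho=\min_{u\ne v}\mathbb P(u\not\to v).$$
We then decompose the graphs of $\mathcal K_d$, and use the decomposition to bound $\rho$ on each side of the threshold.

Two classical results are used throughout.

- **Menger's theorem** [5], applied after deleting the edge $uv$ if it is present. The maximum number of internally disjoint $u$–$v$ detours equals the minimum number of nodes, other than $u$ and $v$, that meet all $u$–$v$ detours.
- **Harris's inequality** [7]. If $f_1,\dots,f_k$ are nonnegative decreasing functions of the set of live edges, then $\mathbb E\prod_i f_i\ge\prod_i\mathbb Ef_i$.

### 2.1 Graph structure

> **Algorithm 1.** Declare $ij$ an edge if and only if, for every $U\subseteq V\setminus\{i,j\}$ with $|U|\le d$, some observed cascade infects both $i$ and $j$ and no node of $U$.

The running time is $O(dMN^{d+2})$.

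**Proposition 1.** *On a graph $G\in\mathcal K_d$, Algorithm 1 is correct with probability at least $1-\delta$ whenever*
$$M\ge\frac{N\big((d+2)\log N+\log(1/\delta)\big)}{p_{\min}\,\rho^{2d}}.$$

*Proof.* If $i$ and $j$ are not neighbors, Menger's theorem gives a set $U$ of at most $d$ nodes separating them. Infected sets are connected, so the pair is always rejected.

Now let $(i,j)$ be a directed edge, and fix $U$. Let $G'$ be $G$ without this directed edge. Suppose that the source is $i$, that $(i,j)$ is live, and that neither $i$ nor $j$ reaches $U$ in $G'$. Then the cascade infects $i$ and $j$ and avoids $U$.

These three conditions are independent. The last is an intersection of at most $2d$ decreasing events, each of probability at least $\rho$. By Harris's inequality, each cascade satisfies all three with probability at least $p_{\min}\rho^{2d}/N$. A union bound over the at most $N^{d+2}$ choices of $(i,j,U)$ finishes the proof. ∎

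### 2.2 Decomposing the graph

To obtain the exact threshold, the induction must remember that a piece of the graph has an additional route around it.

**Definition 1.** Let $u\ne v$ be nodes of $H$. The triple $(H,u,v)$ is **admissible** if adding to $H$ a new node $o$, adjacent to $u$ and $v$ only, gives a graph in $\mathcal K_d$.

We check admissibility through the following observation.

> $(*)$ Let $H$ be a subgraph of $G\in\mathcal K_d$. If $G$ has a $u$–$v$ detour whose interior avoids $H$, then $(H,u,v)$ is admissible.

Indeed, that detour can replace the path $u,o,v$ in any subdivision of $K_{2,d+1}$.

**Lemma 1.** *Let $(H,u,v)$ be admissible. There is a set $X$ of at most $b$ nodes such that $u$ and $v$ lie in distinct components $A$ and $B$ of $H-uv-X$, and such that for every $w\in X$:*

1. *$(H[A\cup\{w\}],u,w)$ and $(H[B\cup\{w\}],w,v)$ are admissible;*
2. *$(H-C,w,v)$ is admissible for every connected $C\subseteq A$ that contains $u$ and a neighbor of $w$.*

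*Proof.* Let $H^+\in\mathcal K_d$ be $H$ with the node $o$ added. Since $u,o,v$ is a detour, $H$ has at most $d-1=b$ internally disjoint $u$–$v$ detours. Let $X$ be a minimum set meeting all $u$–$v$ detours of $H$, so that $|X|\le b$. By minimality, each $w\in X$ has a neighbor in $A$ and a neighbor in $B$.

Apply $(*)$ in $H^+$. For $H[A\cup\{w\}]$, use the detour that goes from $w$ through $B$ to $v$, and then to $o$ and $u$. The case of $B$ is symmetric. For $H-C$, use the detour that goes from $w$ through $C$ to $u$, and then to $o$ and $v$. ∎

An arbitrary pair of nodes need not be admissible. However, a suitably chosen separator restores admissibility on one side.

**Lemma 2.** *Let $G\in\mathcal K_d$ and $u\ne v$. There are disjoint sets $A$ and $X$, with $u\in A$, $v\notin A\cup X$ and $|X|\le d$, such that:*

1. *at most one edge joins $A$ to a node outside $A\cup X$;*
2. *$(G[A\cup\{w\}],u,w)$ is admissible for every $w\in X$.*

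*Proof.* Consider connected sets $B$ with $v\in B$ and $u\notin B$. Call $B$ *good* if there is $X\subseteq V\setminus(B\cup\{u\})$, with $|X|\le d$, such that at most one edge joins $B$ to a node outside $B\cup X$.

If deleting at most $d$ nodes other than $u,v$ and at most one edge separates $u$ from $v$, then the component of $v$ is good. So good sets exist, by Menger's theorem.

Take a good set $B$ of maximum size, with its set $X$. Discard from $X$ any node with no neighbor in $B$, and put $A=V\setminus(B\cup X)$. Property 1 holds.

Suppose property 2 fails for some $w$. After adding $o$ to $G[A\cup\{w\}]$, two nodes $s,t$ are then joined by $d+1$ internally disjoint detours. The node $o$ has degree two, so it is neither $s$ nor $t$. Since $G\in\mathcal K_d$, one of the detours passes through $o$. Name the ends so that it reads
$$s,\dots,u,\;o,\;w,\dots,t,$$
where possibly $s=u$ or $t=w$. The other $d$ detours lie in $G[A\cup\{w\}]$.

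By Menger's theorem, some set $X'$ of at most $d$ nodes meets all $s$–$t$ detours of $G$. It must consist of one interior node from each of those $d$ detours. Hence $X'$ avoids $B$ and both segments $s,\dots,u$ and $w,\dots,t$. Neither segment uses the edge $st$, and $s,t\notin B$.

In $G-X'-st$, therefore, $u$ is connected to $s$, and all of $B\cup\{w\}$ is connected to $t$. But $s$ and $t$ are not connected in this graph. The component of $v$ is thus good and contains $B\cup\{w\}$, contradicting the choice of $B$. ∎

### 2.3 Sample complexity up to the threshold

The pieces in Lemmas 1 and 2 overlap, and an infection may cross the separator many times. We handle both issues by first exposing the cluster of $u$.

**Lemma 3.** *Let $A$ and $X$ be disjoint sets of nodes of $H$, with $u\in A$ and $v\notin A\cup X$. Suppose at most one edge joins $A$ to a node outside $A\cup X$. Let $a_1,a_2\in[0,1]$ satisfy, for all $w\in X$:*

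- *$\mathbb P(u\to w\text{ in }H[A\cup\{w\}])\le a_1$;*
- *$\mathbb P(w\to v\text{ in }H-C)\le a_2$ for every connected $C\subseteq A$ that contains $u$ and a neighbor of $w$.*

*Then $\mathbb P(u\not\to v\text{ in }H)\ge q(1-a_1a_2)^{|X|}$.*

*Proof.* Let $e$ be the exceptional edge, directed out of $A$. If there is no such directed edge, regard $e$ as never live. Let $C$ be the set of nodes reachable from $u$ in $H[A]$. Let $Y$ be the set of nodes of $X$ that receive a live edge from $C$.

Suppose $e$ is not live and $u\to v$. On a live path from $u$ to $v$, the node following the last node of $C$ belongs to $Y$. The rest of the path lies in $H-C$.

The event $\{C=C_0,Y=Y_0\}$ depends only on edges directed from $C_0$ into $A\cup X$. Conditioning on it leaves the joint law of $e$ and the edges of $H-C_0$ unchanged. Apply Harris's inequality to the events "$e$ is not live" and "$w\not\to v$ in $H-C_0$", for $w\in Y_0$. This gives
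$$\mathbb P(u\not\to v\mid C,Y)\ge q(1-a_2)^{|Y|}=q\prod_{w\in X}\big(1-a_2\mathbf 1_{w\in Y}\big).$$
Finally, $w\in Y$ exactly when $u\to w$ in $H[A\cup\{w\}]$. Each factor is therefore decreasing, with mean at least $1-a_1a_2$. Take expectations and apply Harris's inequality again. ∎

The value $p_d$ enters through the identity
$$q_d(1-z^2)^b-(1-z)=(1-z)\big(q_d\psi(z)-1\big).\tag{1}$$
Since $x$ maximizes $\psi$ and $q_d\psi(x)=1$, this polynomial has a double zero at $z=x$.

**Proposition 2.** *Suppose $p_{\max}\le p_d$. Then $\mathbb P(u\to v\text{ in }H)\le x$ for every admissible $(H,u,v)$. Moreover, $\mathbb P(u\to v\text{ in }G)\le2x$ for all distinct nodes $u,v$ of any $G\in\mathcal K_d$.*

*Proof.* We prove each claim by induction on the number of nodes. When $X$ is empty, no induction hypothesis is needed.

For the first claim, take $A$ and $X$ from Lemma 1. All the triples in that lemma have fewer nodes than $H$. So Lemma 3 applies with $a_1=a_2=x$, and (1) gives
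$$\mathbb P(u\not\to v)\ge q_d(1-x^2)^b=1-x.$$

For the second claim, take $A$ and $X$ from Lemma 2. We may use $a_1=x$ by the first claim, and $a_2=2x$ by induction. By (1) and Bernoulli's inequality,
$$\mathbb P(u\not\to v)\ge q_d(1-2x^2)^d=(1-x)(1-x^2)\Big(1-\frac{x^2}{1-x^2}\Big)^d\ge(1-x)\big(1-(d+1)x^2\big).$$
For $d\ge4$ we have $(d+1)x\le1$, so the right side is at least $(1-x)^2\ge1-2x$. For $d=3$ it equals $10/27>1/3=1-2x$. ∎

**Theorem 1.** *Let $d\ge3$ and $p_{\max}\le p_d$. With probability at least $1-\delta$, Algorithm 1 learns the structure of any graph in $\mathcal K_d$ from*
$$M=O\Big(\frac{dN\log(N/\delta)}{p_{\min}}\Big)$$
*cascades. The implied constant is absolute.*

*Proof.* Proposition 2 gives $\rho^{2d}\ge\big(1+\frac2{2d-5}\big)^{-2d}\ge e^{-12}$. Apply Proposition 1. ∎

### 2.4 Sample complexity above the threshold

For larger weights, we bound $\rho$ by finding a small edge cut. For real $\lambda\ge0$, define
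$$g(\lambda)=\frac{\big((b-1)\lambda+1\big)^{1/\alpha}-1}{2b-1}.$$
This function is increasing and convex. Since $b^{1/\alpha}=2b$, it satisfies
$$g(0)=0,\qquad g(1)=1,\qquad 2b\,g(\lambda/b)=g(\lambda+1)-1.\tag{2}$$

**Lemma 4.** *If $(H,u,v)$ is admissible, then any $\lambda$ edge-disjoint $u$–$v$ paths in $H$ use at least $g(\lambda)$ edges in total.*

*Proof.* We use induction on the number of nodes. Take $A,B,X$ from Lemma 1. Let $k\in\{\lambda-1,\lambda\}$ be the number of the paths that are detours.

Each detour has an initial segment ending at its first node $w$ in $X$. This segment lies in $H[A\cup\{w\}]$. Group the initial segments by $w$, adding empty groups to make $b$ groups. By induction and convexity, they use at least $b\,g(k/b)$ edges.

The final segments, which start at the last node in $X$, satisfy the same bound. They share no edge with the initial segments. By (2), the detours therefore use at least $g(k+1)-1$ edges.

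If $k=\lambda-1$, the remaining path is the edge $uv$, and the total is at least $g(\lambda)$. If $k=\lambda$, convexity gives $g(\lambda+1)-1\ge g(\lambda)$. ∎

**Proposition 3.** *Any two nodes of an $N$-node graph in $\mathcal K_d$ can be separated by deleting $O_d(N^\alpha)$ edges.*

*Proof.* Mader [12] proved that graphs with no subdivision of $K_r$ have $O_r(N)$ edges. As $K_{2,d+1}\subseteq K_{d+3}$, our graph has $O_d(N)$ edges.

Suppose $u$ and $v$ are joined by $\lambda\ge2$ edge-disjoint paths, and take $A,X$ from Lemma 2. All but at most one of the paths first leave $A$ at a node of $X$. So, for some $w\in X$, there are at least $(\lambda-1)/d$ edge-disjoint $u$–$w$ paths in $G[A\cup\{w\}]$. Lemma 4 gives $g((\lambda-1)/d)=O_d(N)$, whence $\lambda=O_d(N^\alpha)$. The edge version of Menger's theorem supplies the cut. ∎

**Theorem 2.** *Fix $d\ge3$ and $0<p_{\min}\le p_{\max}<1$. With probability at least $1-\delta$, for $\delta\le 1/2$, Algorithm 1 learns the structure of any graph in $\mathcal K_d$ from $\exp(O(N^\alpha))\log(1/\delta)$ cascades.*

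*Proof.* Take the cut of Proposition 3. If none of its edges is live in the direction leaving the side of $u$, then $u\not\to v$. Hence $\rho\ge q^{O_d(N^\alpha)}$, and Proposition 1 applies. ∎

## 3 Lower bounds

We now show that both upper bounds are tight. The results of this section hold for all algorithms, regardless of running time.

### 3.1 Up to the threshold

The first bound is a standard coupon-collector argument. A similar one appears in [9].

**Theorem 3.** *For all sufficiently large $N$, we have $M^*\ge N\log N/(4p_{\min})$.*

*Proof.* Match $\lfloor N/2\rfloor$ left nodes to as many right nodes, uniformly at random. Direct the edges to the right, with weight $p_{\min}$. Call a left node *silent* if it never infects its partner. Permuting the partners of the silent nodes leaves the likelihood unchanged. Given data with at least two silent nodes, any algorithm thus succeeds with probability at most $1/2$.

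Let $M\le N\log N/(4p_{\min})$. Each left node is silent with probability $(1-p_{\min}/N)^M\ge N^{-1/2}$. Two given left nodes are both silent with probability $(1-2p_{\min}/N)^M$, so these events are pairwise negatively correlated. The number of silent nodes therefore has mean $\Omega(\sqrt N)$ and variance at most its mean. By Chebyshev's inequality, the success probability is at most $1/2+o(1)$. ∎

### 3.2 Above the threshold

If two nodes almost always reach each other, the data cannot reveal which of them a leaf is attached to.

**Lemma 5.** *Let $H$ have at most $N/2$ nodes, among them $u\ne v$. Let $\varepsilon=\mathbb P(u\not\to v\text{ or }v\not\to u\text{ in }H)$. Complete $H$ to $N$ nodes by attaching each new node as a leaf to $u$ or to $v$, according to a fair coin, with weight $p_{\max}$ in both directions. From $M$ cascades, any algorithm identifies the neighbor of a given leaf with probability at most $1/2+M\varepsilon$.*

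*Proof.* For each cascade, draw the source, the live edges of $H$, and the states of the two directed edges at each leaf. These draws are independent of the attachments.

If $u\to v$ and $v\to u$ in $H$, then $u$ and $v$ are infected together and reach the same nodes of $H$. The infected set is then the one that the same draws would produce with every leaf attached to $u$. Outside an event of probability at most $M\varepsilon$, the observations thus coincide with observations that are independent of the attachments. ∎

In particular, recovering the structure with probability $2/3$ requires $M\ge1/(6\varepsilon)$.

**Definition 2.** The graph $F_0$ is a single edge $uv$. To obtain $F_{n+1}$ from $F_n$, take each edge created in the last round, and add $b$ new nodes adjacent to both of its ends. Every edge has weight $p_{\max}$ in both directions.

Equivalently, $F_{n+1}$ consists of the edge $uv$ and $b$ branches from $u$ to $v$, each made of two copies of $F_n$ in series. For $b=2$ this is the decorated $(2,2)$-flower [15]. The graph $F_n$ is series-parallel, hence planar with treewidth at most two. It has $2+b\sum_{r<n}(2b)^r\le2(2b)^n$ nodes.

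**Lemma 6.** *The graph $F_n$, with any leaves attached, belongs to $\mathcal K_d$.*

*Proof.* A leaf lies in no subdivision of $K_{2,d+1}$, so we may ignore leaves. When a node is added, its neighbors are two adjacent nodes. Looking at the last node added to a cycle or a clique, we see that $F_n$ is chordal and contains no $K_4$.

In a chordal graph, a minimal set separating two non-adjacent nodes is a clique [6]. Such a pair therefore has at most $3\le d$ internally disjoint detours.

Now let $s$ and $t$ be adjacent. Every $s$–$t$ detour contains a common neighbor of $s$ and $t$. Otherwise, a shortest detour avoiding the common neighbors would form, with $st$, a chordless cycle of length at least four. There are at most $b+1=d$ common neighbors: the $b$ nodes attached to $st$, and the third node of the triangle that created $st$. ∎

**Lemma 7.** *Let $p_{\max}=p_d+\eta$ with $\eta>0$, and put $y_n=\mathbb P(u\not\to v\text{ in }F_n)$. There is an index $n_0\le C_0/\sqrt\eta$, where $C_0$ is an absolute constant, such that $y_n\le\exp(-b^{\,n-n_0})$ for all $n\ge n_0$.*

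*Proof.* Put $z_n=1-y_n$. The second description of $F_{n+1}$ gives
$$y_{n+1}=q(1-z_n^2)^b=y_n\cdot q\,\psi(z_n).$$
On $[0,1)$ we have $(\log\psi)''\le-1$, since $b\ge2$. Also $q/q_d\le e^{-\eta}$. Hence
$$q\,\psi(z)\le\exp\big(-\eta-(z-x)^2/2\big).$$
We use $1-e^{-s}\ge s/2$ for $0\le s\le3/2$. As long as $y_n>1/12$, it follows that
$$z_{n+1}-z_n\ge\frac{\eta+(z_n-x)^2}{48}.$$

Cover $[0,1]$ by $O(1/\sqrt\eta)$ intervals of length $\sqrt\eta$, laid out from $x$ in both directions. While $y_n>1/12$, the sequence spends at most $1+48/\big(\sqrt\eta(1+r^2)\big)$ steps in an interval at distance $r\sqrt\eta$ from $x$. Summing over the intervals, we get $y_{n_0}\le1/12$ for some $n_0=O(1/\sqrt\eta)$.

Finally, $y_{n+1}\le(2y_n)^b$, and so $4y_{n+1}\le(4y_n)^b$. As $4y_{n_0}\le1/e$, the claim follows. ∎

**Theorem 4.** *Let $d\ge3$, $N\ge4$, and $p_{\max}=p_d+\eta$ with $\eta>0$. Then*
$$M^*\ge\frac1{12}\exp\Big(\Big(\frac N{8b}\Big)^{\alpha}\,b^{-C_0/\sqrt\eta}\Big).$$
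*This holds even for planar graphs of treewidth at most two in $\mathcal K_d$ whose edges all have weight $p_{\max}$ in both directions. For fixed $d$ and $\eta$, the bound is $\exp(\Omega(N^\alpha))$.*

*Proof.* Take the largest $n$ with $2(2b)^n\le N/2$. Then $b^n=(2b)^{n\alpha}>(N/8b)^\alpha$. If $n<n_0$, the stated bound is below $1$ and there is nothing to prove. Otherwise, apply Lemma 5 to $H=F_n$. The resulting graphs lie in $\mathcal K_d$ by Lemma 6. By symmetry and Lemma 7, $\varepsilon\le2\exp(-b^{\,n-n_0})$. ∎

The obstruction is not confined to one edge. These instances have $O(N)$ edges and at least $N/2$ leaves. By Lemma 5, an algorithm given $o(1/\varepsilon)$ cascades misplaces at least a $1/2-o(1)$ fraction of the leaves in expectation.

## 4 The critical window

We now let $p_{\max}$ depend on $N$. Just above $p_d$, the induction of Proposition 2 no longer closes. We show that the bound can nevertheless grow only a little each time the graph doubles in size.

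**Lemma 8.** *For each $d\ge3$ there is $c>0$ with the following property. If $N\ge3$ and $p_{\max}\le p_d+c/\log^2N$, then $\mathbb P(u\to v\text{ in }H)\le1/2$ for every admissible $(H,u,v)$ with at most $N$ nodes.*

*Proof.* By Proposition 2, we may assume $\eta=p_{\max}-p_d>0$. The double zero in (1) gives a constant $C_1=C_1(d)>0$ such that
$$q_d(1-z^2)^b\ge1-z-C_1(z-x)^2\qquad(0\le z\le1).$$
Set
$$c_1=q_d\,b\,(3/4)^{b-1}x,\qquad\gamma=\min\Big\{\frac16,\frac{c_1}{2C_1}\Big\},\qquad K=\lceil\log_2N\rceil,\qquad h=\frac\gamma{K^2}.$$
Let $\beta_k=x+kh$ for $0\le k\le K$, so that $x\le\beta_k\le1/2$. By (1), $p_d<x$. We can therefore choose $c$ so small that $p_{\max}\le x$ and $\eta\le c_1h/2$.

We claim that, for each $k\le K$, an admissible triple with fewer than $2^k$ nodes other than $u,v$ satisfies $\mathbb P(u\to v)\le\beta_k$. The case $k=K$ gives the lemma.

Use induction on the number of nodes, and take $A,B,X$ from Lemma 1. If $X$ is empty, then $\mathbb P(u\to v)\le p_{\max}\le\beta_k$. Otherwise $k\ge1$, and one of $A\setminus\{u\}$ and $B\setminus\{v\}$ has fewer than $2^{k-1}$ nodes. Reversing every edge and exchanging $u$ with $v$ preserves the connection probability. So we may assume the small set is $A\setminus\{u\}$.

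By induction, Lemma 3 applies with $a_1=\beta_{k-1}$ and $a_2=\beta_k$. Writing $z=\beta_k$, we obtain
$$\begin{aligned}
\mathbb P(u\not\to v)&\ge(q_d-\eta)(1-z^2+hz)^b\\
&\ge q_d(1-z^2)^b+c_1h-\eta\\
&\ge1-z-C_1K^2h^2+c_1h-\eta.
\end{aligned}$$
Here $C_1K^2h^2=C_1\gamma h\le c_1h/2$ and $\eta\le c_1h/2$. The last line is thus at least $1-\beta_k$. ∎

**Theorem 5.** *For each $d\ge3$ there are constants $c,C>0$ such that, for all sufficiently large $N$:*

1. *if $p_{\max}\le p_d+c/\log^2N$, then $M^*=\Theta_d(N\log N/p_{\min})$;*
2. *if $p_{\max}\ge p_d+C/\log^2N$, then $M^*\ge\exp(N^{\alpha/2})$.*

*Proof.* In the first case, Lemmas 2 and 8 let us apply Lemma 3 with $a_1=1/2$ and $a_2=1$. Our choice of $c$ ensures $q\ge1/2$, so $\rho\ge2^{-d-1}$. Conclude by Proposition 1 and Theorem 3.

In the second case, choose $C$ so large that $b^{-C_0/\sqrt\eta}\ge N^{-\alpha/4}$, and apply Theorem 4. ∎

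## 5 General graph classes

A class is *closed under topological minors* if it contains $H$ whenever one of its members contains a subdivision of $H$. Forests, graphs of maximum degree at most $d$, planar graphs and $\mathcal K_d$ are all examples. Among such classes, the $O(N\log N)$ guarantees of [10] cannot be extended beyond the families $\mathcal K_d$.

**Corollary 1.** *Let $\mathcal C$ be closed under topological minors.*

1. *If $K_{2,t}\notin\mathcal C$ for some $t$, put $d=\max\{3,t-1\}$. For $p_{\max}\le p_d$, structures in $\mathcal C$ can be learned from $O(dN\log N/p_{\min})$ cascades.*
2. *Otherwise, $e^{\Omega(N)}$ cascades are necessary for every fixed $p_{\max}\in(0,1)$.*

*Proof.* In the first case $\mathcal C\subseteq\mathcal K_d$, and Theorem 1 applies.

In the second case, apply Lemma 5 to $H=K_{2,n}$ with $n=\lfloor N/2\rfloor-2$, where $\{u,v\}$ is the side of size two. Then $\varepsilon\le2(1-p_{\max}^2)^n$. The resulting graphs are subgraphs of $K_{2,N-2}$, so they belong to $\mathcal C$. ∎

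## 6 Discussion and future work

The transition is caused by the absence of infection times. With exact times, an edge $(i,j)$ is revealed as soon as $i$ is the source and infects $j$, in the spirit of the first-edge method of [2]. A union bound then shows that $O(N\log N/p_{\min})$ cascades suffice for every graph. It would be interesting to know how much timing information is needed to remove the transition in $\mathcal K_d$.

Our results concern the structure only. We do not know whether the same threshold governs the estimation of weights, on those graphs whose weights can be identified from infection statuses.

We have also treated $d$ as a constant. Theorems 1 and 3 differ by a factor of order $d$, and the running time of Algorithm 1 is $N^{O(d)}$. Above the threshold, we have found the power of $N$ in $\log M^*$, but not the factor in front of it.
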